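\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Unbiased estimation of spectral inequality indices and Lorenz curves under gamma populations:\\ Two observations suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vila and Saulo proved that, under gamma populations, a linear order-statistic inequality index of order $m$ has an exactly unbiased estimator based on $n\geqslant m$ observations. These indices are the spectral indices whose weight function is a polynomial of degree less than $m$. We remove the restrictions on both the weight and the sample size. For every weight in $L^p(0,1)$, $p>1$, and every $n\geqslant2$, we construct the minimum-variance unbiased estimator of the index, with shape and rate both unknown. This covers the whole Lorenz curve, top income shares, the Bonferroni index and the $S$-Gini index of any real order. Gamma quantiles and their ratios are treated as well. A second estimator, also exactly unbiased under gamma populations, is asymptotically equivalent to the empirical index under general populations. The proofs rest on a holomorphic continuation of the gamma quantile function to all complex shapes with positive real part.
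\end{abstract}

\section{Introduction}

Inequality indices are ratios, and their sample versions are biased in general. The gamma family is a known exception. \citet{Deltas2003} proposed a small-sample adjustment of the Gini estimator, and \citet{Baydil2025} showed that the adjusted estimator is exactly unbiased for every gamma population. A short proof, based on the independence of the sample proportions and the sample total \citep{Lukacs1955}, is given by \citet{Shih2025}.

\citet{VS2026} extended this result to the linear order-statistic indices
\begin{equation}\label{eq:Im}
I_m=\frac1{m\mu}\sum_{k=1}^m a_k\,\E[X_{k:m}],\qquad \sum_{k=1}^m a_k=0,
\end{equation}
where $\mu=\E[X]$. Their estimator $\widehat I_m$ is a U-statistic of order $m$ divided by the sample mean, and their main theorem states that it is unbiased under gamma populations when $n\geqslant m$. The most general result of this kind that we know is that of \citet{VSQ2026}, who replace the order-statistic contrast by a symmetric homogeneous kernel in $m\leqslant n$ variables. Outside the gamma family, exact formulas for the bias are given by \citet{Zou2025} and, for gamma mixtures, by \citet{VQ2026}.

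\citet{VS2026} also observe that $I_m$ belongs to the class of spectral indices
\begin{equation}\label{eq:Iw}
I_w=\frac1\mu\int_0^1w(u)\,Q_X(u)\dd u,
\end{equation}
where $Q_X$ is the quantile function. Within this class, the theorems above reach only polynomial weights of degree less than $n$ (Remark~\ref{rem:kernel}). They cover the $S$-Gini index for the integer orders $2,\ldots,n$ only, and they cover no Lorenz ordinate or top income share. No other choice of order-statistic coefficients fills these gaps (Proposition~\ref{prop:no}).

The present paper extends exact unbiasedness to the spectral class. Our main result (Theorem~\ref{thm:main}) provides, for every $w\in L^p(0,1)$, $p>1$, two estimators $I_w^*$ and $\widetilde I_w$ of finite variance such that, if $X\sim\mathrm{Gamma}(\alpha,\lambda)$,
\[
\E[I^*_w]=\E[\widetilde I_w]=I_w
\qquad\text{for all }\alpha>0,\ \lambda>0\text{ and }n\geqslant2 .
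\]
The estimator $I^*_w$ is the uniformly minimum-variance unbiased (UMVU) estimator. For the indices \eqref{eq:Im} themselves, it removes the condition $n\geqslant m$, and its variance is strictly smaller than that of $\widehat I_m$ when $n\geqslant\max\{m,3\}$. The same construction gives UMVU estimators of gamma quantiles and quantile ratios (Corollary~\ref{cor:quantiles}).

An attraction of $\widehat I_m$ is that it remains consistent when the population is not gamma. Our second result (Theorem~\ref{thm:asym}) shows that this feature can be kept. For any positive, non-degenerate population with $\E[X]+\E|\log X|<\infty$, the estimator $\widetilde I_w$ differs from the empirical index by $O(n^{-\kappa})$ almost surely, for every $\kappa<1-1/p$. In particular, the empirical Lorenz curve can be made exactly unbiased under all gamma populations by a correction that is uniformly $O(n^{-1+\varepsilon})$.

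Constructing unbiased estimators by Laplace inversion is classical \citep{Washio1956,Tate1959,Voinov1993}, and so is their comparison with maximum likelihood \citep{Portnoy1977}. The method applies only if the target extends holomorphically, with suitable growth, to a half-plane. This is the difficulty here, because the gamma quantile is defined implicitly and could have singularities at complex shapes. Our third result (Theorem~\ref{thm:cont}) is that it has none in $\Re\alpha>0$. The dependence of gamma quantiles on a real shape has been studied by \citet{Temme1992} and \citet{Berg2006}, among others, but we are not aware of an earlier proof of this continuation. The proof borrows the technique of quasiconformal deformation from holomorphic dynamics \citep[see][]{Branner2014}.

Section~\ref{sec:index} introduces the indices. Section~\ref{sec:basic} continues and bounds the gamma quantile function. Section~\ref{sec:formula} gives the inversion formula and defines the estimators. Section~\ref{sec:asym} studies them under general populations, and Section~\ref{sec:gamma} proves their unbiasedness under gamma populations. Section~\ref{sec:end} concludes.

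\section{Spectral inequality indices}\label{sec:index}

For $1<p<\infty$, let $\mathcal W_p$ be the set of real functions $w\in L^p(0,1)$ with $\int_0^1w=0$. The centering is harmless, since adding a constant to $w$ adds the same constant to \eqref{eq:Iw}. We do not require $w$ to be monotone. Write $f_{k:m}$ for the $\mathrm{Beta}(k,m-k+1)$ density and $L(v)=\mu^{-1}\int_0^vQ_X(u)\dd u$ for the Lorenz curve. Table~\ref{tab:weights} lists some examples, each of which lies in every $\mathcal W_p$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Index & Weight $w(u)$ & Of the form \eqref{eq:Im}\\
\midrule
Linear order-statistic index & $w_m(u)=m^{-1}\sum_ka_kf_{k:m}(u)$ & yes\\
$S$-Gini, $\nu>1$ \citep{Yitzhaki1983} & $1-\nu(1-u)^{\nu-1}$ & for integer $\nu$\\
Lorenz gap $v-L(v)$, $0<v<1$ & $v-\mathbf 1_{\{u\leqslant v\}}$ & no\\
Bonferroni index & $1+\log u$ & no\\
De Vergottini index & $-1-\log(1-u)$ & no\\
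\bottomrule
\end{tabular}
\caption{Some spectral indices. The top share $1-L(v)$ differs from the Lorenz gap by a known constant.}
\label{tab:weights}
\end{table}

\begin{remark}\label{rem:kernel}
Suppose that $\mu I_w$ is, as a functional of the population, the expectation of a kernel in $m$ independent observations. If $X$ takes the values $2$ and $1$ with probabilities $t$ and $1-t$, then $\mu I_w=\int_{1-t}^1w$ must be a polynomial in $t$ of degree at most $m$. Hence $w$ is a polynomial of degree less than $m$, that is, $I_w$ has the form \eqref{eq:Im}.
\end{remark}

Let $q(\alpha,u)$ be the $u$-quantile of $\mathrm{Gamma}(\alpha,1)$, and put
\[
Z(\alpha,u)=\frac{q(\alpha,u)-\alpha}{\sqrt\alpha}.
\]
For $X\sim\mathrm{Gamma}(\alpha,\lambda)$ and $w\in\mathcal W_p$, the index $I_w$ equals
\begin{equation}\label{eq:hw}
h_w(\alpha)=\frac1{\sqrt\alpha}\int_0^1w(u)\,Z(\alpha,u)\dd u .
\end{equation}

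\section{Basic properties of the gamma quantile function}\label{sec:basic}

In this section, we continue $q$ to complex shapes and bound the continuation. Write $\HH_\delta=\{\alpha\in\CC:\Re\alpha>\delta\}$ and $\HH=\HH_0$. Logarithms, arguments and powers are principal, and $\Gamma(\alpha+1)^{1/\alpha}$ is defined through the branch of $\log\Gamma$ on $\HH$ that is real on $(0,\infty)$. We use the following classical facts.

\begin{itemize}
\item {\bf The Beltrami equation} (\citealp{Ahlfors1960}; \citealp[Chapter~5]{Astala2009}). For measurable $\beta$ with $\|\beta\|_\infty<1$, there is a unique homeomorphism $g^\beta\in W^{1,2}_{\rm loc}$ of $\CC$ that fixes $0$ and $1$ and solves $\bar\partial g=\beta\,\partial g$ almost everywhere. Moreover:
\begin{itemize}
\item[(B1)] if $\|\beta\|_\infty\leqslant1$, then $t\mapsto g^{t\beta}(\tau)$ is holomorphic in $|t|<1$ for each $\tau$;
\item[(B2)] if $\beta_N\to\beta$ almost everywhere and $\sup_N\|\beta_N\|_\infty<1$, then $g^{\beta_N}\to g^\beta$ locally uniformly;
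\item[(B3)] if $f$ is locally Lipschitz on an open set $\Omega$ and solves the same equation there, then $f\circ(g^\beta)^{-1}$ is holomorphic on $g^\beta(\Omega)$.
\end{itemize}

\item {\bf Univalent functions} \citep[Chapter~2]{Duren1983}. Let $\mathcal S$ be the class of univalent (holomorphic and injective) functions $Y$ on the unit disc with $Y(0)=0$ and $Y'(0)=1$. For $Y\in\mathcal S$,
\begin{equation}\label{eq:koebe}
\frac{|\zeta|}{(1+|\zeta|)^2}\leqslant|Y(\zeta)|\leqslant\frac{|\zeta|}{(1-|\zeta|)^2},\qquad |Y''(0)|\leqslant4 .
\end{equation}
On any domain, the univalent functions normalized in this way at one point form a compact family. Consequently, a family of univalent functions that is bounded at two distinct points of a domain is locally bounded there.
\end{itemize}

For $0<\delta\leqslant1/2$, let
\[
D_\delta=\{\tau\in\CC:\ e^{-\tau}\neq1,\ |\arg(1-e^{-\tau})|<\pi\delta\}.
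\]
This open set contains $(0,\infty)$ and the half-plane $\Re\tau>\tau_\delta$, where $\tau_\delta=-\log\sin(\pi\delta)$. It is stable under translation to the right, and so it is connected.

\begin{theorem}\label{thm:cont}
For each $u\in(0,1)$, the function $\alpha\mapsto q(\alpha,u)$ extends holomorphically to $\HH$. The extension has the following properties.
\begin{enumerate}
\item[(a)] For each $\alpha\in\HH$ there is $Y_\alpha\in\mathcal S$ such that
\[
q(\alpha,u)=\Gamma(\alpha+1)^{1/\alpha}\,Y_\alpha(u^{1/\alpha}),\qquad 0<u<1 .
\]
In particular, $q(\alpha,u)\neq0$.
\item[(b)] If $0<\delta\leqslant1/2$ and $\alpha\in\HH_\delta$, then $\tau\mapsto q(\alpha,1-e^{-\tau})$ extends from $(0,\infty)$ to a univalent function on $D_\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build a homeomorphism of the plane that depends holomorphically on $\alpha$, and show that for real $\alpha$ it carries exponential quantiles to a multiple of the gamma quantiles. The identification is made through beta distributions, which correspond to finite $N$ below.

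\smallskip\noindent\emph{Step 1: construction.}
For integers $N\geqslant2$ and for $N=\infty$, set
\begin{align*}
\Pi_N(\tau)&=1-(1-\tau/N)^N, & \Sigma_N&=\{\tau\neq N:|\arg(1-\tau/N)|<\pi/N\},\\
\Pi_\infty(\tau)&=1-e^{-\tau}, & \Sigma_\infty&=\{\tau:|\Im\tau|<\pi\}.
\end{align*}
In each case $\Pi_N$ maps $\Sigma_N$ conformally onto $\CC\setminus[1,\infty)$, maps $\partial\Sigma_N$ into $[1,\infty)$, and fixes $0$. For $\alpha\in\HH$, define
\[
\beta_N=\frac{1-\alpha}{1+\alpha}\;\frac{\overline{\Pi_N'/\Pi_N}}{\Pi_N'/\Pi_N}\;\mathbf 1_{\Sigma_N},
\qquad g_N=g^{\beta_N}.
\]
The condition $\Re\alpha>0$ is precisely the condition $\|\beta_N\|_\infty<1$. By (B1), $g_N(\tau)$ is holomorphic in $\alpha\in\HH$.

The open set $\Omega_N=\{\tau:\Pi_N(\tau)\notin(-\infty,0]\}$ contains $\partial\Sigma_N$. On $\Omega_N$ put
\[
\sigma_N=
\begin{cases}
\log|\Pi_N|+\ii\alpha\arg\Pi_N&\text{in }\Sigma_N,\\
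\log|\Pi_N|+\ii\arg\Pi_N&\text{outside }\Sigma_N .
\end{cases}
\]
Since $\arg\Pi_N=0$ on $\partial\Sigma_N$, the function $\sigma_N$ is locally Lipschitz. In $\Sigma_N$ it equals $\frac{1+\alpha}2\log\Pi_N+\frac{1-\alpha}2\overline{\log\Pi_N}$. Thus $\bar\partial\sigma_N=\beta_N\,\partial\sigma_N$ almost everywhere, and by (B3)
\begin{equation}\label{eq:sigma}
\sigma_N\circ g_N^{-1}\ \text{ is holomorphic on }g_N(\Omega_N).
\end{equation}

The map $S(re^{\ii\theta})=r^{1/\alpha}e^{\ii\theta}$ is a homeomorphism of $\CC$ that preserves the unit disc, because $\Re(1/\alpha)>0$. Locally on $\Sigma_N\setminus\{0\}$ we have $S\circ\Pi_N=\exp\{(\log|\Pi_N|+\ii\alpha\arg\Pi_N)/\alpha\}$ for any branch of the argument, so $S\circ\Pi_N$ solves the same equation. By (B3) and removability of the point $0$,
\[
W_N=S\circ\Pi_N\circ g_N^{-1}
\]
is univalent on $g_N(\Sigma_N)$. It fixes $0$, and its image contains the unit disc.

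\smallskip\noindent\emph{Step 2: identification for real $\alpha$.}
Let $\alpha>0$ and $N<\infty$. The function $\beta_N$ satisfies $\beta_N(\bar\tau)=\overline{\beta_N(\tau)}$. By uniqueness, $g_N$ commutes with conjugation, and so it restricts to an increasing homeomorphism of $\mathbb R$. Put $b=g_N(N)>0$. The $N-1$ nonzero roots of $\Pi_N$ are simple and lie outside the closure of $\Sigma_N$. Let $R$ be the monic polynomial whose roots are their images under $g_N$. It is real and has no root in $[0,b]$.

Consider $V=\log|\Pi_N\circ g_N^{-1}|$. On $g_N(\Sigma_N)$ it equals $\alpha\log|W_N|$. Outside the closure of this set, $g_N^{-1}$ is conformal. Near $g_N(\partial\Sigma_N)$, the function $V$ is the real part of \eqref{eq:sigma}. It follows that
\[
V(x)-\alpha\log|x|-\log|R(x)|
\]
extends to a harmonic function on $\CC$. As $V(x)\to\infty$ when $|x|\to\infty$, this function is bounded below by a multiple of $-\log|x|$ for large $|x|$. It is therefore constant, by Harnack's inequality. Hence
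\[
2\,\partial V=\frac{\alpha R(x)+xR'(x)}{xR(x)} .
\]
The function $\log\Pi_N$ vanishes to order $N$ at $\tau=N$, so the zero set of $\log|\Pi_N|$ near that point consists of $2N$ arcs issuing from it. As $g_N$ is a homeomorphism, the same holds for the zero set of the harmonic function $V$ near $b$. Thus $\partial V$ vanishes to order $N-1$ at $b$. The polynomial $\alpha R+xR'$ has degree $N-1$, so it is a multiple of $(b-x)^{N-1}$.

On $(0,b)$, the function $\Pi_N\circ g_N^{-1}=e^V$ increases from $0$ to $1$ and is a multiple of $x^\alpha R(x)$. Its derivative is therefore a multiple of $x^{\alpha-1}(b-x)^{N-1}$, and it is the distribution function of $b$ times a $\mathrm{Beta}(\alpha,N)$ variable. Let $q_N$ be the quantile function of $N$ times such a variable. Since $g_N(1)=1$, we get
\[
g_N(\tau)=q_N(\Pi_N(\tau))/q_N(\Pi_N(1)),\qquad 0<\tau<N .
\]
As $N\to\infty$, we have $q_N\to q(\alpha,\cdot)$ locally uniformly on $(0,1)$ and $\beta_N\to\beta_\infty$ almost everywhere. By (B2),
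\begin{equation}\label{eq:ident}
g_\infty(\tau)=\frac{q(\alpha,1-e^{-\tau})}{q(\alpha,1-e^{-1})},\qquad \tau>0,\ \alpha>0 .
\end{equation}

\smallskip\noindent\emph{Step 3: the continuation and part (a).}
From now on $\alpha\in\HH$ and $N=\infty$, and we drop the index $N$. On the unit disc, write $W^{-1}=c(\alpha)Y_\alpha$ with $c(\alpha)\neq0$ and $Y_\alpha\in\mathcal S$. Then
\[
g(-\log(1-u))=c(\alpha)\,Y_\alpha(u^{1/\alpha}),\qquad0<u<1 .
\]
By \eqref{eq:koebe} and the Schwarz lemma, $Y(\zeta)/\zeta\to1$ as $\zeta\to0$, uniformly over $Y\in\mathcal S$. Hence $c$ is locally bounded, and it is the locally uniform limit, as $u\to0$, of the holomorphic functions $\alpha\mapsto u^{-1/\alpha}g(-\log(1-u))$. So $c$ is holomorphic on $\HH$.

For real $\alpha$ we have $q(\alpha,u)\sim\{u\Gamma(\alpha+1)\}^{1/\alpha}$ as $u\to0$, and \eqref{eq:ident} gives $c(\alpha)=\Gamma(\alpha+1)^{1/\alpha}/q(\alpha,1-e^{-1})$. Therefore
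\begin{equation}\label{eq:qdef}
q(\alpha,u)=\Gamma(\alpha+1)^{1/\alpha}\,\frac{g(-\log(1-u))}{c(\alpha)}
\end{equation}
for real $\alpha$. The right-hand side is holomorphic on $\HH$ and satisfies (a).

\smallskip\noindent\emph{Step 4: part (b).}
Let $A_\rho=\{s:|\Im s|<\pi\rho\}\setminus[0,\infty)$. The function $\log\Pi$ restricts to a conformal map $\ell$ of $\Sigma\cap\Omega$ onto $A_1$, under which the two lines $\Im\tau=\pm\pi$ correspond to the two sides of the slit $(0,\infty)$. The real-linear map $\Lambda(x+\ii y)=x+\ii\alpha y$ fixes the real axis pointwise and multiplies imaginary parts by $\Re\alpha>\delta$. Thus $\Lambda^{-1}$ maps $A_\delta$ into $A_1$ and preserves each side of the slit. Define $\Theta:D_\delta\to\Omega$ by
\[
\Theta=\ell^{-1}\circ\Lambda^{-1}\circ\ell\ \text{ on }D_\delta\cap\Sigma,
\qquad
\Theta(\tau)=\tau\ \text{ on }D_\delta\setminus\Sigma .
\]
This map is continuous and injective, fixes each point of $(0,\infty)$, and satisfies $\sigma\circ\Theta=\log\Pi$. The continuous injection $g\circ\Theta$ therefore satisfies
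\[
(\sigma\circ g^{-1})\circ(g\circ\Theta)=\log\Pi .
\]
By \eqref{eq:sigma}, it is holomorphic away from the preimages of the critical points of $\sigma\circ g^{-1}$. Any such points are isolated, hence removable. So $g\circ\Theta$ is univalent on $D_\delta$ and agrees with $g$ on $(0,\infty)$, and (b) follows from \eqref{eq:qdef}.
\end{proof}

We keep the notation $q$ and $Z$ for the continuations, and write $d(u)=\min\{u,1-u\}$.

\begin{proposition}\label{prop:bounds}
Let $0<\delta\leqslant1/2$ and $0<\eta\leqslant1/2$. There is $C=C(\delta,\eta)$ such that
\[
|\partial_u^jZ(\alpha,u)|\leqslant C\,d(u)^{-j-\eta},\qquad \alpha\in\HH_\delta,\quad 0<u<1,\quad j=0,1,2 .
\]
\end{proposition}

\begin{proof}
All constants below depend only on $\delta$ and $\eta$. Steps 1--3 treat $j=0$. Put $K=5/\eta$, and let $R_0$ be a large constant, to be fixed in Step 2.

\smallskip\noindent\emph{Step 1: $u\leqslant3/4$ and $|\alpha|\leqslant\max\{R_0,u^{-1/K}\}$.}
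We have $|u^{1/\alpha}|\leqslant(3/4)^{\delta/|\alpha|^2}$, so $(1-|u^{1/\alpha}|)^{-1}\leqslant C|\alpha|^2$. Stirling's formula gives $|\Gamma(\alpha+1)^{1/\alpha}|\leqslant C|\alpha|$. By Theorem~\ref{thm:cont}(a) and \eqref{eq:koebe},
\[
|Z(\alpha,u)|\leqslant C|\alpha|^5\leqslant Cu^{-\eta}.
\]

\smallskip\noindent\emph{Step 2: $u\leqslant3/4$ and $|\alpha|>\max\{R_0,u^{-1/K}\}$.}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, regarded as entire functions. Put $z_u=\Phi^{-1}(u)$, $\omega=1+|z_u|$ and $M=|\alpha|^{1/6}$. Since $|\alpha|^{-K}<u\leqslant3/4$,
\begin{equation}\label{eq:omega}
\omega\leqslant C\sqrt{\log|\alpha|},\qquad \varphi(z_u)\geqslant C^{-1}|\alpha|^{-K}.
\end{equation}
For complex $z$ with $|z|\leqslant M$, let $x=\alpha+\sqrt\alpha\,z$, with $\log x=\log\alpha+\log(1+z/\sqrt\alpha)$, and define
\[
G_\alpha(z)=\frac{x^\alpha e^{-x}}{\Gamma(\alpha)}\int_0^1t^{\alpha-1}e^{x(1-t)}\dd t .
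\]
For real $\alpha$ and $z$, this is the $\mathrm{Gamma}(\alpha,1)$ distribution function at $x$. By Stirling's formula and Taylor expansion of the logarithm,
\begin{equation}\label{eq:Gprime}
G_\alpha'(z)=\frac{\sqrt\alpha\,x^{\alpha-1}e^{-x}}{\Gamma(\alpha)}
=\varphi(z)\bigl\{1+O\bigl(|\alpha|^{-1/2}(1+|z|)^3\bigr)\bigr\},\qquad|z|\leqslant M .
\end{equation}
At $z=-M$ we have $\Re x\leqslant\Re\alpha$. As $te^{1-t}\leqslant1$, the integral in $G_\alpha(-M)$ has modulus at most $\int_0^1(te^{1-t})^\delta t^{-1}\dd t<\infty$. Hence
\[
|G_\alpha(-M)|+\Phi(-M)\leqslant C|\alpha|^{1/2}e^{-M^2/2}\leqslant C|\alpha|^{-1/2}\varphi(z_u).
\]

Let $\Delta$ be the disc $|z-z_u|\leqslant1/(4\omega)$, which lies in $|z|<M$ if $R_0$ is large. On $\Delta$ we have $|\varphi(z)/\varphi(z_u)-1|\leqslant e^{1/4}-1<1/2$, and so
\[
|\Phi(z)-u|\geqslant\tfrac12\varphi(z_u)\,|z-z_u| .
\]
Integrating \eqref{eq:Gprime} from $-M$ to $z_u$ along the real axis, and then to $z\in\Delta$, gives
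\[
|G_\alpha(z)-\Phi(z)|\leqslant C|\alpha|^{-1/2}\omega^2\varphi(z_u).
\]
By \eqref{eq:omega}, we can fix $R_0$ so that the last bound is less than $\varphi(z_u)/(8\omega)$. Rouch\'e's theorem then shows that $G_\alpha-u$ has exactly one zero in $\Delta$, which is simple and interior.

For fixed $u$, this zero is holomorphic in $\alpha$ on the connected set $\{\alpha\in\HH_\delta:|\alpha|>\max\{R_0,u^{-1/K}\}\}$. For real $\alpha$ it is real, by uniqueness, and hence equal to $Z(\alpha,u)$. By the identity theorem it equals $Z(\alpha,u)$ on the whole set. Therefore $|Z(\alpha,u)|\leqslant\omega\leqslant Cu^{-\eta}$.

\smallskip\noindent\emph{Step 3: $u>3/4$.}
By Theorem~\ref{thm:cont}(b), the functions $\tau\mapsto Z(\alpha,1-e^{-\tau})$, $\alpha\in\HH_\delta$, extend univalently to $D_\delta$. By Steps 1 and 2 they are bounded at $\tau=\log2$ and $\tau=\log4$, so they are locally bounded on $D_\delta$. In particular, their values and derivatives at $\tau_\delta+1$ are bounded. Map the half-plane $\Re\tau>\tau_\delta$ onto the unit disc by $\zeta=(\tau-\tau_\delta-1)/(\tau-\tau_\delta+1)$ and apply \eqref{eq:koebe}. Together with local boundedness, this gives $|Z(\alpha,1-e^{-\tau})|\leqslant C\tau^2$ for real $\tau\geqslant\log4$. Hence
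\[
|Z(\alpha,u)|\leqslant C\log^2(1-u)\leqslant C(1-u)^{-\eta}.
\]

\smallskip\noindent\emph{Step 4: derivatives.}
By Theorem~\ref{thm:cont}(b), $Z(\alpha,\cdot)$ extends univalently to the disc with center $u$ and radius $\rho=d(u)\sin(\pi\delta)$. By \eqref{eq:koebe},
\[
\tfrac29\,\rho\,|\partial_uZ(\alpha,u)|\leqslant|Z(\alpha,u+\rho/2)-Z(\alpha,u)|,
\qquad
\rho\,|\partial_u^2Z(\alpha,u)|\leqslant4|\partial_uZ(\alpha,u)| .
\]
Since $d(u+\rho/2)\geqslant d(u)/2$, the cases $j=1,2$ follow from the case $j=0$.
\end{proof}

Let $\mathcal A$ be the space of functions $h$ that are holomorphic on $\HH$, real on $(0,\infty)$, and such that $|\alpha|^{1/2}|h(\alpha)|$ is bounded on $\HH_\delta$ for every $\delta>0$. Applying H\"older's inequality to \eqref{eq:hw}, with $\eta<1-1/p$ in Proposition~\ref{prop:bounds}, yields the following.

\begin{corollary}\label{cor:A}
If $w\in\mathcal W_p$ for some $p>1$, then $h_w\in\mathcal A$.
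\end{corollary}

\section{General formula for an unbiased estimator}\label{sec:formula}

In this section, we show that every $h\in\mathcal A$ can be estimated without bias from $n\geqslant2$ gamma observations. For a positive sample $X_1,\ldots,X_n$ with mean $\overline X$, set
\[
T=\sum_{i=1}^n\log\frac{\overline X}{X_i}\geqslant0,
\qquad
B_n(s)=\prod_{j=1}^{n-1}\frac{\Gamma(s)}{\Gamma(s+j/n)},\quad s\in\HH .
\]
By the beta integral, $B_n$ is the Laplace transform of the convolution $b_n$ of the functions $(1-e^{-t})^{j/n-1}/\Gamma(j/n)$, $j=1,\ldots,n-1$, on $(0,\infty)$. The function $b_n$ is continuous there, and $1-e^{-t}\leqslant t$ gives
\begin{equation}\label{eq:bn}
b_n(t)\geqslant t^{(n-3)/2}\big/\,\Gamma\bigl(\tfrac{n-1}2\bigr).
\end{equation}

By Gauss's multiplication formula, $B_n(s)$ is a constant multiple of $n^{ns}\Gamma(s)^n/\Gamma(ns)$. Under $\mathrm{Gamma}(\alpha,\lambda)$, the proportions $X_i/(n\overline X)$ are $\mathrm{Dirichlet}(\alpha,\ldots,\alpha)$ and independent of $\overline X$. The Dirichlet moments give $\E[e^{-sT}]=B_n(\alpha+s)/B_n(\alpha)$. Thus $T$ is independent of $\overline X$ and has the known density \citep[see][]{Glaser1976}
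\begin{equation}\label{eq:Tdens}
b_n(t)\,e^{-\alpha t}/B_n(\alpha),\qquad t>0 .
\end{equation}

For $h\in\mathcal A$ and $c>0$, define the statistic
\begin{equation}\label{eq:U}
\mathcal U_n[h]=\frac{r(T)}{b_n(T)},
\qquad
r(t)=\frac1{2\pi\ii}\int_{c-\ii\infty}^{c+\ii\infty}h(s)B_n(s)e^{st}\dd s,
\end{equation}
with $\mathcal U_n[h]=0$ if $T=0$. For $n=2$ the integral is an $L^2$ Fourier transform, which defines $r$ almost everywhere.

\begin{theorem}\label{thm:inv}
Let $h\in\mathcal A$ and $n\geqslant2$. The function $r$ is real and does not depend on $c$, and its integral converges absolutely if $n\geqslant3$. Under $\mathrm{Gamma}(\alpha,\lambda)$, the statistic $\mathcal U_n[h]$ has finite variance and is the UMVU estimator of $h(\alpha)$.
\end{theorem}

\begin{proof}
By Stirling's formula, $|h(s)B_n(s)|\leqslant C|s|^{-n/2}$ on each $\HH_\delta$, with $C$ depending on $h$, $n$ and $\delta$. This gives absolute convergence for $n\geqslant3$, and it shows for all $n\geqslant2$ that $hB_n$ lies in the Hardy space $H^2(\HH_\delta)$. By the Paley--Wiener theorem,
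\[
h(s)B_n(s)=\int_0^\infty e^{-st}r(t)\dd t,\quad s\in\HH_\delta,
\qquad\text{with }e^{-\delta t}r(t)\in L^2(0,\infty),
\]
and $r$ is given by \eqref{eq:U} for any $c>\delta$. By uniqueness of Laplace transforms, $r$ is real and is the same for all $\delta>0$. Now \eqref{eq:Tdens} gives $\E\,\mathcal U_n[h]=h(\alpha)$ for every $\alpha>0$.

By \eqref{eq:bn}, the second moment is at most a constant times
\[
\int_0^\infty r(t)^2\,t^{(3-n)/2}e^{-\alpha t}\dd t .
\]
Taking $2\delta<\alpha$ shows that the part over $t\geqslant1$ is finite, and so is the part over $t<1$ if $n\leqslant3$. If $n\geqslant4$ and $t<1$, the choice $c=1/t$ in \eqref{eq:U} gives
\[
|r(t)|\leqslant C\int_{\mathbb R}(t^{-2}+y^2)^{-n/4}\dd y\leqslant Ct^{n/2-1},
\]
so this part is finite too. Finally, $(\overline X,T)$ is equivalent to the complete sufficient statistic $(\sum X_i,\sum\log X_i)$, and the Lehmann--Scheff\'e theorem applies.
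\end{proof}

We can now define the estimators. For $w\in\mathcal W_p$, put
\[
c_k=\int_{(k-1)/n}^{k/n}w(u)\dd u,\qquad
I^{\rm emp}_w=\frac1{\overline X}\sum_{k=1}^nc_kX_{k:n},\qquad
K_nw=\sum_{k=1}^nc_kf_{k:n}.
\]
Here $I^{\rm emp}_w$ is the index of the empirical distribution, and $K_nw\in\mathcal W_p$ is the Kantorovich polynomial of $w$. By Corollary~\ref{cor:A}, we may set
\begin{equation}\label{eq:est}
I^*_w=\mathcal U_n[h_w],
\qquad
\widetilde I_w=I^{\rm emp}_w+\mathcal U_n[h_{w-K_nw}] .
\end{equation}
Both estimators are scale invariant, symmetric in the observations and linear in $w$.

\begin{remark}
For the Gini coefficient, $h_w(s)=\Gamma(s+1/2)/\{\sqrt\pi\,\Gamma(s+1)\}$. With $n=2$ we get $h_w(s)B_2(s)=1/(\sqrt\pi s)$, so $r=1/\sqrt\pi$ and
\[
I^*_w=\sqrt{1-e^{-T}}=\frac{|X_1-X_2|}{X_1+X_2}.
\]
This is the estimator of \citet{Deltas2003} and \citet{Baydil2025}, as completeness requires.
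\end{remark}

\section{Asymptotic behavior}\label{sec:asym}

In this section, we compare \eqref{eq:est} with the maximum likelihood and empirical estimators, without assuming a gamma population. Let $\psi=\Gamma'/\Gamma$. For $T>0$, let $\widehat\alpha$ be the unique positive solution of $\log\widehat\alpha-\psi(\widehat\alpha)=T/n$, which is the maximum likelihood estimate of the shape in the gamma model. The first two results are deterministic. The first is a saddlepoint calculation in the manner of \citet{Daniels1954}.

\begin{proposition}\label{prop:saddle}
For $0<\delta\leqslant1/2$ there are constants $C$ and $n_0$ such that, for all $h\in\mathcal A$, all $n\geqslant n_0$ and all samples with $2\delta\leqslant\widehat\alpha\leqslant1/\delta$,
\[
\bigl|\mathcal U_n[h]-h(\widehat\alpha)\bigr|\leqslant\frac Cn\,\sup_{\HH_\delta}|h| .
\]
\end{proposition}

\begin{proof}
Write $a=\widehat\alpha$ and $\rho_n(y)=B_n(a+\ii y)e^{\ii yT}/B_n(a)$. For $n\geqslant4$, the inversion formula for $b_n$ converges absolutely. Taking $c=a$ in it and in \eqref{eq:U} gives
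\begin{equation}\label{eq:ratio}
\mathcal U_n[h]=\int_{\mathbb R}h(a+\ii y)\rho_n(y)\dd y\Big/\int_{\mathbb R}\rho_n(y)\dd y .
\end{equation}
Let $\chi(s)=\log\Gamma(s)-s\log s+s+sT/n$, so that $\chi'(a)=0$. Stirling's formula for $\Gamma(ns)$ gives, uniformly in $y$ and $a$,
\[
\rho_n(y)=(1+\ii y/a)^{1/2}\exp\bigl\{n[\chi(a+\ii y)-\chi(a)]+O(1/n)\bigr\}.
\]
Binet's formula states that $\log s-\psi(s)=\int_0^\infty e^{-sx}\theta(x)\dd x$, where $\theta(x)=(1-e^{-x})^{-1}-x^{-1}$ lies in $(1/2,1)$. Hence
\[
\chi(a+\ii y)-\chi(a)=\int_0^\infty(e^{-\ii xy}-1+\ii xy)\,e^{-ax}\,\frac{\theta(x)}x\dd x .
\]
The real part is at most $-\frac14\log(1+y^2/a^2)$, and the imaginary part is $O(|y|^3)$. Consequently
\[
|\rho_n(y)|\leqslant C(1+y^2/a^2)^{-(n-1)/4},
\qquad
|\Im\rho_n(y)|\leqslant C|\rho_n(y)|\,(|y|+n|y|^3+1/n).
\]
For large $n$, the first bound gives $\int|y|^j|\rho_n|\leqslant Cn^{-(j+1)/2}$ for $0\leqslant j\leqslant4$. By dominated convergence, $\sqrt n\int\rho_n\to\{2\pi/(\psi'(a)-1/a)\}^{1/2}>0$, uniformly for $a\in[2\delta,1/\delta]$. Since $\Re\rho_n$ is even, the second bound gives $|\int y\rho_n|\leqslant Cn^{-3/2}$.

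By Cauchy's estimates, $|h'(a)|\leqslant C\sup_{\HH_\delta}|h|$ and
\[
|h(a+\ii y)-h(a)-\ii yh'(a)|\leqslant Cy^2\sup_{\HH_\delta}|h| .
\]
Substitution in \eqref{eq:ratio} completes the proof.
\end{proof}

\begin{proposition}\label{prop:approx}
Let $p>1$, $0<\kappa<1-1/p$ and $0<\delta\leqslant1/2$. There is a constant $C$ such that
\[
\sup_{\HH_\delta}|h_{w-K_nw}|\leqslant C\|w\|_p\,n^{-\kappa},\qquad w\in\mathcal W_p,\quad n\geqslant4 .
\]
\end{proposition}

\begin{proof}
Choose $0<\eta\leqslant1/2$ with $\kappa+\eta<1-1/p$. Fix $\alpha\in\HH_\delta$, write $Z(u)$ for $Z(\alpha,u)$, and let $U_{k:n}$ have density $f_{k:n}$. By the definition of $K_nw$,
\[
h_{w-K_nw}(\alpha)=\frac1{\sqrt\alpha}\int_0^1w(u)\bigl\{Z(u)-\E[Z(U_{\lceil nu\rceil:n})]\bigr\}\dd u .
\]
We claim that, for almost every $u$,
\begin{equation}\label{eq:claim}
\bigl|Z(u)-\E[Z(U_{\lceil nu\rceil:n})]\bigr|\leqslant C\,d(u)^{-\eta}\min\Bigl\{1,\frac1{n\,d(u)}\Bigr\}.
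\end{equation}
The right-hand side is at most $Cn^{-\kappa}d(u)^{-\kappa-\eta}$, so the result follows from the claim and H\"older's inequality.

The bounds of Proposition~\ref{prop:bounds} are symmetric in $u$ and $1-u$, so we may take $u\leqslant1/2$. Put $k=\lceil nu\rceil$ and $U=U_{k:n}$. If $k=1$, then $\E[d(U)^{-\eta}]\leqslant Cn^\eta\leqslant Cu^{-\eta}$, and \eqref{eq:claim} follows. If $k\geqslant2$, then $nu\leqslant k\leqslant2nu$, and the moments of the beta distribution give
\[
|\E[U]-u|\leqslant\frac1n,\qquad
\E[(U-u)^4]\leqslant\frac{Cu^2}{n^2},\qquad
\E\Bigl[\frac1{d(U)}\Bigr]\leqslant\frac n{k-1}+\frac n{n-k}\leqslant\frac Cu .
\]
For all $v\in(0,1)$, Proposition~\ref{prop:bounds} yields
\[
|Z(v)-Z(u)-Z'(u)(v-u)|\leqslant C\,\frac{(v-u)^2}{u^2}\,\{u^{-\eta}+d(v)^{-\eta}\},
\]
by Taylor's theorem if $|v-u|\leqslant u/2$ and by the triangle inequality otherwise. Put $v=U$ and take expectations. The Cauchy--Schwarz and Jensen inequalities bound the right-hand side by $Cu^{-\eta}/(nu)$. The term $|Z'(u)|\,|\E[U]-u|$ obeys the same bound. This proves \eqref{eq:claim}.
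\end{proof}

\begin{theorem}\label{thm:asym}
Let $X_1,X_2,\ldots$ be independent copies of a positive, non-degenerate variable $X$ with $\E[X]+\E|\log X|<\infty$. Let $p>1$ and $0<\kappa<1-1/p$. Almost surely, uniformly over $w\in\mathcal W_p$ with $\|w\|_p\leqslant1$,
\[
I^*_w=h_w(\widehat\alpha)+O(n^{-1}),
\qquad
\widetilde I_w=I^{\rm emp}_w+O(n^{-\kappa}).
\]
\end{theorem}

\begin{proof}
By the strong law and Jensen's inequality, $T/n\to\log\mu-\E[\log X]\in(0,\infty)$ almost surely. So there is $\delta\in(0,1/2]$ such that $2\delta\leqslant\widehat\alpha\leqslant1/\delta$ for all large $n$. Proposition~\ref{prop:bounds} and H\"older's inequality give $\sup_{\HH_\delta}|h_w|\leqslant C\|w\|_p$, and the first assertion follows from Proposition~\ref{prop:saddle}. The same proposition gives $|\mathcal U_n[h]|\leqslant2\sup_{\HH_\delta}|h|$ for large $n$, and the second assertion follows from Proposition~\ref{prop:approx}.
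\end{proof}

\begin{remark}
Under these assumptions, $\widetilde I_w$ is consistent whenever the empirical index is, for instance when $w$ is bounded. If $p>2$, we may take $\kappa>1/2$, and $\widetilde I_w$ inherits any $\sqrt n$-limit law of the empirical index. The Lorenz weights in Table~\ref{tab:weights} are bounded by $1$, so the correction to the empirical Lorenz curve is $O(n^{-\kappa})$ uniformly in $v$, for every $\kappa<1$.

Under a gamma population, $I^*_w$ shares the efficient limit law of the maximum likelihood estimator:
\[
\sqrt n\,(I^*_w-I_w)\ \stackrel{d}{\longrightarrow}\ N\Bigl(0,\ \frac{h_w'(\alpha)^2}{\psi'(\alpha)-1/\alpha}\Bigr).
\]
\end{remark}

\section{Unbiasedness in gamma populations}\label{sec:gamma}

In this section, we prove the main result. We use the identity behind the theorem of \citet{VS2026}. Under a gamma population $X_{k:n}/\overline X$ is independent of $\overline X$, and so
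\begin{equation}\label{eq:VS}
\E\Bigl[\frac{X_{k:n}}{\overline X}\Bigr]=\frac{\E[X_{k:n}]}\mu=\frac1\alpha\int_0^1f_{k:n}(u)\,q(\alpha,u)\dd u .
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\geqslant2$, let $X_1,\ldots,X_n$ be independent $\mathrm{Gamma}(\alpha,\lambda)$ variables, and let $w\in\mathcal W_p$ for some $p>1$.
\begin{enumerate}
\item[(a)] The estimators \eqref{eq:est} have finite variance, and
\[
\E[I^*_w]=\E[\widetilde I_w]=I_w\qquad\text{for all }\alpha,\lambda>0 .
\]
\item[(b)] $I^*_w$ is the UMVU estimator of $I_w$.
\item[(c)] If $w=w_m\not\equiv0$ and $n\geqslant m$, then $I^*_w=\E[\widehat I_m\mid T]$. If also $n\geqslant3$, then $\operatorname{Var}(I^*_w)<\operatorname{Var}(\widehat I_m)$ for all $\alpha,\lambda>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary~\ref{cor:A} and Theorem~\ref{thm:inv} give (b) and the part of (a) that concerns $I^*_w$. The statistic $I^{\rm emp}_w$ is bounded, and its expectation is $h_{K_nw}(\alpha)$ by \eqref{eq:VS}. Hence $\widetilde I_w$ has finite variance and
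\[
\E[\widetilde I_w]=h_{K_nw}(\alpha)+h_{w-K_nw}(\alpha)=I_w .
\]

For (c), the estimator $\widehat I_m$ is unbiased by the theorem of \citet{VS2026}, and the pair $(\widehat I_m,T)$ is independent of $\overline X$. Completeness gives $I^*_w=\E[\widehat I_m\mid\overline X,T]=\E[\widehat I_m\mid T]$. The two variances are therefore equal only if $\widehat I_m$ is almost surely a function of $T$.

Suppose that this is the case, and regard both statistics as functions of the proportions $y_i=X_i/(n\overline X)$, on the part $0<y_1<\cdots<y_n$ of the simplex. There $\widehat I_m$ is affine. It is not constant, for it vanishes at the center of the simplex, and its numerator has expectation $\int w_mQ_X$, which is nonzero for some population $X$ since $w_m\not\equiv0$. The function $T=-\sum_i\log(ny_i)$ is strictly convex and has no critical point in this region. By Fubini's theorem and continuity, $\widehat I_m$ is locally constant on the level sets of $T$. These level sets are then locally flat, of dimension $n-2$. For $n\geqslant3$ they contain segments, which contradicts strict convexity.
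\end{proof}

\begin{corollary}\label{cor:quantiles}
Let $n\geqslant2$ and $u,v\in(0,1)$. In the gamma model with both parameters unknown, each of $L(v)$, $Q_X(u)$ and $Q_X(u)/Q_X(v)$ has a UMVU estimator of finite variance.
\end{corollary}

\begin{proof}
For $L(v)$, take $v-I^*_w$ with the Lorenz weight of Table~\ref{tab:weights}. By Proposition~\ref{prop:bounds}, the function $h(\alpha)=q(\alpha,u)/\alpha-1$ lies in $\mathcal A$. As $Q_X(u)=\mu\{1+h(\alpha)\}$ and $\overline X$ is independent of $T$, the statistic $\overline X(1+\mathcal U_n[h])$ is unbiased for $Q_X(u)$ and has finite variance. It is a function of the complete sufficient statistic, so it is UMVU. Finally, $q(\alpha,v)$ has no zeros in $\HH$ by Theorem~\ref{thm:cont}(a). Together with Proposition~\ref{prop:bounds}, this shows that $q(\cdot,u)/q(\cdot,v)-1\in\mathcal A$, and Theorem~\ref{thm:inv} applies.
\end{proof}

The next result shows that Theorem~\ref{thm:main} cannot be obtained with estimators of the same form as $\widehat I_m$. It also identifies an unavoidable cost of exact unbiasedness.

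\begin{proposition}\label{prop:no}
Fix $n\geqslant2$ and $v\in(0,1)$, and let unbiasedness refer to all gamma populations.
\begin{enumerate}
\item[(a)] No statistic $\sum_{k=1}^n\gamma_kX_{k:n}/\overline X$ with constant coefficients is unbiased for $L(v)$, or for the $S$-Gini index of an order $\nu>1$ outside $\{2,\ldots,n\}$.
\item[(b)] Every unbiased estimator of $L(v)$ is negative with positive probability.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $F_\alpha$ be the $\mathrm{Gamma}(\alpha,1)$ distribution function. For $\nu\geqslant1$, put
\[
J_\nu(\alpha)=\frac\nu\alpha\int_0^1(1-u)^{\nu-1}q(\alpha,u)\dd u=\frac1\alpha\int_0^\infty\{1-F_\alpha(x)\}^\nu\dd x .
\]
As $\alpha\to0$, the ratio $\{1-F_\alpha(x)\}/\alpha$ tends to $\int_x^\infty t^{-1}e^{-t}\dd t$, and for $\alpha\leqslant1$ it is at most $2\int_x^\infty(1+t^{-1})e^{-t}\dd t$. By dominated convergence, $J_\nu(\alpha)\sim C_\nu\alpha^{\nu-1}$ with $0<C_\nu<\infty$. In particular,
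\begin{equation}\label{eq:Lsmall}
0<L(v)\leqslant(1-v)^{-n}J_{n+1}(\alpha)=O(\alpha^n).
\end{equation}

By \eqref{eq:VS}, the expectation of a statistic as in (a) is a linear combination of $J_1,\ldots,J_n$. Such a combination is either zero or asymptotic to a nonzero multiple of $\alpha^j$, with $j\in\{0,\ldots,n-1\}$. So it cannot equal $L(v)$, and it cannot equal $J_\nu$ unless $\nu\in\{1,\ldots,n\}$. The $S$-Gini index is $J_1-J_\nu$, and (a) follows.

Suppose that a non-negative estimator is unbiased for $L(v)$. By completeness, its conditional expectation given $(\overline X,T)$ is the function of $T$ found in Corollary~\ref{cor:quantiles}, which is then non-negative. By \eqref{eq:Tdens}, the positive function $B_n(\alpha)L(v)$ is non-increasing in $\alpha$. But $B_n(\alpha)=O(\alpha^{1-n})$, so by \eqref{eq:Lsmall} this function tends to $0$ as $\alpha\to0$. This contradiction proves (b).
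\end{proof}

\section{Concluding remarks}\label{sec:end}

Exact unbiasedness under gamma populations requires neither a polynomial weight nor a sample as large as the order of the index. Every spectral index with a weight in $L^p$, $p>1$, has a UMVU estimator from two observations on, and so do the quantiles and their ratios. In the gamma simulations of \citet{VS2026}, the estimator $\widehat I_m$ is unbiased while the maximum likelihood estimator has smaller mean squared error. The estimator $I^*_w$ has the zero bias of the first and the limit law of the second. When the gamma model is in doubt, $\widetilde I_w$ keeps exact unbiasedness under that model and follows the empirical index outside it.

The results here are theoretical. We have not studied the numerical evaluation of \eqref{eq:U}, or how often the negative Lorenz estimates forced by Proposition~\ref{prop:no}(b) occur in small samples. We also leave open whether Theorem~\ref{thm:main} extends to the generalized gamma family with unknown power.

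\end{document}
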